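# The Limits of Interval Graph Tests of Randomness: Deterministic Series that Imitate a Random Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Gehlot and Laha proposed testing randomness through the interval graph formed by disjoint consecutive pairs of observations. We determine how far any test based on this unlabelled graph can go. Our main theorem shows that every invertible aperiodic probability-preserving system, including an irrational rotation, has a measurable observable whose unordered sample is asymptotically indistinguishable in total variation from an i.i.d. sample. The same holds for disjoint tuples of any fixed length. The series even becomes exactly i.i.d. after a random rearrangement whose displacements grow as slowly as we please. As a consequence, the distributional limit theorems for symmetric statistics of i.i.d. data can all be realized in every such system. We then prove a dichotomy for stationary series with a continuous marginal and an ergodic sequence of pairs. If the unordered pair of two consecutive observations does not have the law it has under independence, one graph test detects the series and all sufficiently close stationary codings of it. Otherwise, there are arbitrarily close codings against which no graph test has limiting power above its level.

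## 1 Introduction

Many statistical procedures assume that the observations are independent and identically distributed (i.i.d.). A test of this assumption should recognize dependence that leaves no trace in the autocorrelations. The extreme case is a series $y_t=f(T^tx)$, obtained by observing a deterministic map $T$ through a function $f$.

Gehlot and Laha (2025) approach this problem by turning the pairs $(y_1,y_2),(y_3,y_4),\dots$ into intervals and forming their intersection graph. Under randomness this is the random interval graph (RIG) of Scheinerman (1988), whatever the continuous marginal distribution. Their RIG-EP and RIG-DD tests use its edge probability and degree distribution. In their simulations, the second test detects autoregression, conditional heteroskedasticity and logistic chaos. This raises two questions. Can the graph always separate determinism from randomness? And which dependent series can it detect in a way that survives small errors of measurement?

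The unlabelled graph is a function of the unordered collection of pairs. Inference from unordered data has been studied for broken bivariate samples (Bai and Hsing, 2005; Jiao, Wu and Xu, 2025) and for permutation mixtures (Han and Niles-Weed, 2024). In those models the underlying units are independent.

The closest work on deterministic series is in ergodic theory. Burton and Denker (1987) showed that every aperiodic system has an observable satisfying the central limit theorem. Volný (1999) obtained invariance principles, and Thouvenot and Weiss (2012) obtained arbitrary limit laws. Kosloff and Volný (2022a, 2022b) obtained a lattice local limit theorem for a square-integrable observable, as well as stable limits. Kosloff and Sanadhya (2024) extended the local theorem to $\mathbb Z^d$. These results concern partial sums, and each has its own construction. Sinai's (1964) theorem produces an entire i.i.d. sequence, but requires enough entropy. Dye's (1959) theorem produces one in any nonatomic ergodic system by reordering orbits, with no control over the displacements.

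In this paper, we show that the whole sample can be imitated, apart from its local order, with no assumption on entropy (Theorem 3.1). To our knowledge, this is new even for the unordered sample of single observations. It answers the first question in the negative for measurable observables. Its proof also answers the second: among stationary series with a continuous marginal and ergodic pairs, the law of the unordered pair $\{y_1,y_2\}$ alone decides robust detectability (Theorem 4.3).

This paper is organized as follows. Section 2 identifies a quantity that the graph can detect. Section 3 proves the imitation theorem and shows that three of its restrictions are necessary. Section 4 gives the consequences for graph tests. Section 5 contains examples and an application to limit theorems, and Section 6 concludes.

## 2 Random Interval Graphs

For a real series $y$, let $I_i$ be the closed interval with endpoints $y_{2i-1}$ and $y_{2i}$. Let $G_n(y)$ be the unlabelled intersection graph of $I_1,\dots,I_n$, and write $G_n^0$ for this graph when $y$ is i.i.d. with a continuous marginal. A *graph test* is a possibly randomized function of $G_n(y)$. The RIG-DD test with an even number of observations is a graph test. So is the RIG-EP test when that number is a multiple of four.

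Call a stationary series $(y_t)_{t\in\mathbb Z}$ *admissible* if its marginal distribution function $F$ is continuous and the sequence of pairs $(y_{2i-1},y_{2i})$ is ergodic. Define

$$\kappa(y)=\sup_{B}\big|P(y_1\in B,\ y_2\in B)-P(y_1\in B)^2\big|,$$

where $B$ ranges over intervals. These probabilities determine the joint law of $\min(y_1,y_2)$ and $\max(y_1,y_2)$. Hence $\kappa(y)=0$ exactly when $\{y_1,y_2\}$ is distributed as an unordered pair of independent draws from $F$.

A *representation* of an interval graph $G$ on $n$ vertices is a family $R$ of intervals $[l_i,r_i]$ with intersection graph $G$ whose endpoints are $1/(2n),2/(2n),\dots,1$. Put

$$D(R)=\sup_{0\le u\le v\le1}\Big|\frac1n\#\{i:[l_i,r_i]\subset[u,v]\}-(v-u)^2\Big|,\qquad \Delta(G)=\max_R D(R).$$

Representations are not unique in general, even in the limit (Diaconis, Holmes and Janson, 2013). Under randomness they can be controlled by the forcing argument of Gallai (1967).

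**Theorem 2.1.** *We have $\Delta(G_n^0)\to0$ almost surely. For every admissible series, $\liminf_n\Delta(G_n(y))\ge\kappa(y)$ almost surely.*

*Proof.* For the first claim, take uniform observations and write $I_i=[\alpha_i,\beta_i]$. Cut $[0,1]$ into $K\ge5$ equal cells. Almost surely, the empirical law of the intervals converges to the law of $I_1$. In particular, for every $K$ and all $p\le q$, some interval eventually starts in cell $p$ and ends in cell $q$. Fix such an outcome, and let $R_n$ be any representation of the $n$th graph.

Two adjacent vertices that are both nonadjacent to a third lie on the same side of it in every representation. Choose an interval $A$ inside cell $2$ and an interval $Z$ inside cell $K-1$. Suppose that $I$ ends in cell $p\ge2$ and $J$ starts in cell $q$, where $p+2\le q\le K-1$.

An interval from cell $p+1$ to cell $K$ meets $J$ and $Z$, and all three miss $I$. So $J$ and $Z$ lie on the same side of $I$ in $R_n$. An interval from cell $1$ to cell $p+1$ meets $I$ and $A$, and all three miss $Z$. So $I$ and $A$ lie on the same side of $Z$. Thus $I$ precedes $J$ in $R_n$ if and only if $A$ precedes $Z$.

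This covers all but $O(n^2/K)$ disjoint pairs. Reflect $R_n$ if that reduces the number of disjoint pairs whose order it reverses; this changes $D(R_n)$ by $O(1/n)$. Since $K$ is arbitrary, only $o(n^2)$ pairs are then reversed.

Let $nd_i$ be the number of intervals entirely to the left of $[l_i,r_i]$ in $R_n$. It follows that $n^{-1}\sum_i|d_i-\alpha_i^2|\to0$. Counting endpoints gives

$$2nl_i=nd_i+\#\{j:l_j\le l_i\}.$$

The last count lies between $\#\{j:d_j<d_i\}$ and $\#\{j:d_j\le d_i\}$. The $\alpha_j$ have the continuous distribution function $2u-u^2$. Hence both bounds are $n(2\alpha_i-\alpha_i^2)+o(n)$ for all but $o(n)$ indices $i$, and for these indices $l_i=\alpha_i+o(1)$. The same argument applies to $r_i$.

The empirical law of $(l_i,r_i)$ therefore converges to the law of $(\alpha_1,\beta_1)$. That law has a density, so the convergence is uniform over quadrants and $D(R_n)\to0$.

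For the second claim, represent the graph by the normalized ranks of the data, placing left endpoints before right endpoints in case of ties. By the ergodic theorem and the continuity of $F$, these ranks differ from $F(y_t)$ by $o(1)$ uniformly. So the proportion of intervals inside $[u,v]$ tends to $P(F(y_1),F(y_2)\in[u,v])$. Take the supremum over rational $u\le v$. ∎

## 3 Deterministic Series that Imitate a Random Sample

A *system* is an invertible measure-preserving map $T$ of a standard probability space $(X,\mu)$. It is *aperiodic* if its periodic points form a null set. We write $\langle z_1,\dots,z_n\rangle$ for a multiset, and $d_{TV}$ for the total variation distance between the laws of two random objects.

Fix $m\ge1$. For a series $u$, put $Z_i(u)=(u_{(i-1)m+1},\dots,u_{im})$. Let $V_1,V_2,\dots$ be i.i.d. uniform on $[0,1]^m$.

**Theorem 3.1.** *Let $T$ be an aperiodic system, let $m\ge1$ and $\varepsilon\in(0,1)$, and let $1\le a_1\le a_2\le\cdots$ tend to infinity. There is a measurable $f:X\to[0,1]$ with the following properties. If $x\sim\mu$, $y_t=f(T^tx)$ and $Z_i=Z_i(y)$, then $Z_1$ is uniform on $[0,1]^m$, and:*

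*(a) For every $n\ge1$,*
$$d_{TV}\big(\langle Z_1,\dots,Z_n\rangle,\langle V_1,\dots,V_n\rangle\big)\le \varepsilon a_n/\sqrt n.$$

*(b) On an extension of the probability space there is a random permutation $\sigma$ of $\mathbb N$ such that $(Z_{\sigma(i)})_{i\ge1}$ is exactly i.i.d. uniform and, almost surely, $|\sigma(i)-i|\le a_i$ for all large $i$.*

Replacing $a_n$ by $\min(a_n,n^{1/4})$, we assume throughout that $a_n\le n^{1/4}$.

The proof starts from independent noise and transfers its randomness to $x$ in stages. At each stage, enough noise is kept to give the unordered contents of every block exactly the correct law. Each stage can also be made to agree in law with the previous one, up to a small error, on windows far longer than its own blocks. This overlap allows us to treat every sample size.

### 3.1 Balanced Laws

For a word $u=(u_1,\dots,u_\ell)$ and a phase $0\le p<m$, consider the tuples $(u_{p+im+1},\dots,u_{p+im+m})$, $i\ge0$, that fit inside $u$. The *summary* $\Sigma_p(u)$ consists of the multiset of these tuples and the ordered list of the remaining letters, of which there are fewer than $2m$.

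A law on $[0,1]^\ell$ is *balanced* if, for each $p$ separately, $\Sigma_p$ has the same distribution under it as under the uniform law. Nothing is required of the joint distribution of different summaries.

Let $\mathcal A_k=\{0,2^{-k},\dots,1-2^{-k}\}$. A law has *resolution $k$* if it is the law of $w+2^{-k}U$, where $w$ is a random word in $\mathcal A_k^\ell$ and $U$ is independent of $w$ and uniform on $[0,1)^\ell$. Such a law also has every higher resolution.

In Section 4 we need an *unordered variant*, in which $m=2$ and each pair is itself regarded as unordered. Lemmas 3.2–3.7 hold in that variant with the same proofs.

**Lemma 3.2.** *A concatenation of independent words with balanced laws has a balanced law. For fixed $w\in\mathcal A_k^\ell$, the law of $\Sigma_p(w+2^{-k}U)$ depends on $w$ only through $\Sigma_p(w)$.*

*Proof.* A summary of a concatenation is a function of one summary of each piece, with phases determined by the lengths. Indeed, a tuple that straddles pieces consists of their remaining letters. For the second claim, two words with the same summary differ by a permutation of positions that preserves $\Sigma_p$, and the law of $U$ is invariant under this permutation. ∎

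We use the transportation inequality of Marton (1986). If $\rho$ is a product of $q$ laws on finite sets, then any law $\rho'$ can be coupled with $\rho$ so that the expected number of differing coordinates is at most $\sqrt{q\,\mathrm{KL}(\rho'\|\rho)/2}$.

**Lemma 3.3.** *Let $\rho$ be such a product, and let $C$ be a function with at most $Q$ values. There is a pair $(\xi,w)$, each with law $\rho$, such that $C(w)$ is independent of $\xi$ and the expected number of differing coordinates is at most $\sqrt{q\log Q/2}$.*

*Proof.* Draw $c$ from the law of $C$ under $\rho$. Given $c$, couple $\xi\sim\rho$ with $w\sim\rho(\cdot\mid C=c)$ by Marton's inequality. Then $w\sim\rho$, and $\xi$ is independent of $c=C(w)$. The relative entropy is $-\log\rho(C=c)$, whose mean is at most $\log Q$. Jensen's inequality gives the bound. ∎

### 3.2 Removing the Noise

The next lemma extracts nearly independent variables from the system on a finite window. Its proof is the random colouring argument of Abért and Weiss (2013).

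**Lemma 3.4.** *Let $\psi$ be a measurable function on $X$ with finitely many values, $\lambda$ a law on a finite set, $N\ge1$ and $\eta>0$. Let $\theta_t$ be i.i.d. with law $\lambda$, independent of $x\sim\mu$. There is a measurable map $\theta$ from $X$ to the support of $\lambda$ such that*
$$d_{TV}\Big(\big(\psi(x),(\theta(T^tx))_{|t|\le N}\big),\ \big(\psi(x),(\theta_t)_{|t|\le N}\big)\Big)\le\eta.$$

*Proof.* Aperiodicity implies that $\mu$ has no atoms. So for independent $x,x'\sim\mu$, the points $T^tx,T^tx'$ with $|t|\le N$ are almost surely distinct. For any $\gamma>0$ we can therefore choose a finite measurable partition of $X$ such that two of these points share a cell with probability at most $\gamma$. Define $\theta$ by colouring the cells independently with law $\lambda$.

For a value $b$ and colours $(c_t)$, put
$$\pi=\mu\{\psi=b,\ \theta\circ T^t=c_t\text{ for }|t|\le N\},\qquad \pi_0=\mu\{\psi=b\}\prod_t\lambda(c_t).$$
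Averaging over the colouring gives $|E\pi-\pi_0|\le\gamma$ and $|E\pi^2-\pi_0^2|\le\gamma$. Hence $E(\pi-\pi_0)^2\le3\gamma$. The number of choices of $b$ and $(c_t)$ is finite and does not depend on $\gamma$. Thus some colouring works when $\gamma$ is small. ∎

Suppose that almost every orbit visits a measurable set $A$ at least once in any $L$ consecutive times. The visits cut $\mathbb Z$ into *blocks*, each beginning at a visit. If $r_A$ is the return time, then
$$\int h\,d\mu=\int_A\sum_{t=0}^{r_A(x)-1}h(T^tx)\,d\mu(x). \tag{1}$$
Thus a bound on the average of $h$ over every block also bounds $\int h\,d\mu$. By the tower theorem of Alpern (1979), every aperiodic system has, for each $M$, such a set whose blocks all have length $M$ or $M+1$.

A *scheme* with parameters $(A,L,k)$ is a measurable map $x\mapsto\nu_x$ on $A$ with finitely many values, where $\nu_x$ is a balanced law of resolution $k$ on words of length $r_A(x)$. Its *output* $Y$ is obtained by drawing $x\sim\mu$ and filling the blocks independently, using $\nu_{T^bx}$ for the block that begins at time $b$. The sequence $(T^tx,Y_t)$ is stationary. A *$\delta$-guide* is a measurable $g:X\to[0,1]$ with finitely many values such that $E|Y_0-g(x)|\le\delta$.

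**Lemma 3.5.** *The output of a scheme with parameters $(A,L,k)$ satisfies*
$$d_{TV}\big(\langle Z_1(Y),\dots,Z_n(Y)\rangle,\langle V_1,\dots,V_n\rangle\big)\le2^{kL}\sqrt{L/n}.$$

*Proof.* Condition on $x$. The window $[1,mn]$ consists of complete blocks and at most two incomplete ones. The multiset depends on each complete block through one summary only. We may therefore fill the complete blocks with independent uniform letters without changing its law.

The $n$ tuples then have a joint density $h\le4^{kL}$ that depends on only $s\le2L$ of them. After a uniformly random permutation of the tuples, their density is the U-statistic $\bar h$ of order $s$ with kernel $h$. The variance bound of Hoeffding (1948) gives, under the uniform law,
$$\operatorname{Var}\bar h\le\frac sn\operatorname{Var}h\le\frac{2L\,4^{kL}}n.$$
The conditional distance is $\frac12E|\bar h-1|$, which is at most the stated bound. Average over $x$. ∎

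The next lemma is the inductive step. It is essential that $N$ can be chosen after $L'$ and $k'$.

**Lemma 3.6.** *Consider a scheme with parameters $(A,L,k)$, output $Y$ and a $\delta$-guide $g$. For every $\delta'>0$ there are parameters $(A',L',k')$, with $A'\subset A$, such that the following holds. For all $N\ge1$, $\eta>0$ and measurable $\phi$ with finitely many values, there is a scheme with these parameters, output $Y'$ and a $\delta'$-guide $g'$ satisfying*
$$\|g'-g\|_1\le\delta+\delta',\qquad d_{TV}\big((\phi(x),Y_1,\dots,Y_N),(\phi(x),Y'_1,\dots,Y'_N)\big)\le\eta.$$

*Proof.* Choose $k'\ge k$ with $2^{-k'}\le\delta'/4$, and put $K=2^{k'}$. Apply the tower theorem to the first return map of $A$, which is aperiodic. This gives $A'\subset A$ whose blocks are unions of $M$ or $M+1$ old blocks. Put $L'=(M+1)L$.

The *type* $\tau=(\nu_1,\dots,\nu_q)$ of a new block is the list of the laws of its old blocks. There are finitely many types. Let $\rho_\tau$ be the law obtained from $\nu_1\otimes\cdots\otimes\nu_q$ by rounding all letters down to $\mathcal A_{k'}$. It is a product of $q$ laws on finite sets.

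On its support, the function $C=(\Sigma_0,\dots,\Sigma_{m-1})$ takes at most
$$Q=\big(K^{2m}(L'+1)^{K^m}\big)^m$$
values. Since $\log Q=O(\log M)$, we can fix $M$ so that $L\sqrt{\log Q/(2M)}\le\delta'/4$. The parameters are now fixed.

Take $(\xi,w)$ from Lemma 3.3. The expected proportion of letters at which they differ is at most $\delta'/4$. Let $\nu_{\tau,\xi}$ be the conditional law of $w+2^{-k'}U$ given $\xi$. Then
$$\sum_\xi\rho_\tau(\xi)\,\nu_{\tau,\xi}=\nu_1\otimes\cdots\otimes\nu_q. \tag{2}$$
Because $\Sigma_p(w)$ is independent of $\xi$, Lemma 3.2 shows that the law of $\Sigma_p$ under $\nu_{\tau,\xi}$ does not depend on $\xi$. By (2), it is the law of $\Sigma_p$ under the product, which is balanced. Hence every $\nu_{\tau,\xi}$ is balanced.

A *table* assigns a word to each type. Let $\lambda=\bigotimes_\tau\rho_\tau$, a law on tables. Given $x$ and tables $(\theta_t)$, assign the word $\xi=\theta_b(\tau)$ to the new block of type $\tau$ beginning at time $b$. Fill the blocks independently with the corresponding laws $\nu_{\tau,\xi}$. Call the result $Y'$, and let $\xi_0$ be the assigned letter at time $0$.

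First suppose that the tables are i.i.d. with law $\lambda$ and independent of $x$. By (2), $(x,Y')$ has the law of $(x,Y)$. Also, given $x$, the letter $\xi_0$ is distributed as $Y_0$ rounded down. Together with (1), this gives
$$E|Y'_0-\xi_0|\le\delta'/2,\qquad E|\xi_0-g(x)|\le\delta+\delta'/4. \tag{3}$$

Let $\psi(x)$ record $\phi(x)$, $g(x)$, and the positions and types of the new blocks meeting $[0,N]$. The vector $(\phi(x),g(x),\xi_0,Y'_0,\dots,Y'_N)$ is produced from $\psi(x)$ and $\theta_{-L'},\dots,\theta_N$ by a fixed randomized rule. By Lemma 3.4, we can replace $\theta_t$ by $\theta(T^tx)$ while changing the law of this vector by at most $\min(\eta,\delta'/2)$ in total variation.

After the replacement, $Y'$ is the output of a scheme, and $\xi_0=g'(x)$ is a function of $x$ with finitely many values. The expectations in (3) change by at most $\delta'/2$. All the claims follow. ∎

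### 3.3 Construction of the Observable

**Algorithm 1.** The input is a scheme with parameters $(A_0,L_0,k_0)$, output $Y^{(0)}$ and a $\delta_0$-guide $g_0$, where $\delta_0>0$. Put $n_0=N_0=0$. For $j=1,2,\dots$:

1. Apply Lemma 3.6 to the current scheme with $\delta'=\delta_j=2^{-j}\delta_0$, obtaining $(A_j,L_j,k_j)$.
2. Choose $n_j>N_{j-1}$ with $\varepsilon a_{n_j}\ge2^{k_jL_j+1}L_j$.
3. Put $N_j=mn_j+L_j$ and $\eta_j=\varepsilon2^{-j-1}e^{-n_j}$. Let $\phi_j$ record the visits to each of $A_0,\dots,A_j$ at times $1,\dots,N_j$.
4. Use Lemma 3.6 with $N_j,\eta_j,\phi_j$ to obtain the next scheme, its output $Y^{(j)}$ and its $\delta_j$-guide $g_j$.

**Lemma 3.7.** *The guides converge in $L^1$ to a uniformly distributed function $f$ with $\|f-g_0\|_1\le3\delta_0$. The bound in Theorem 3.1(a) holds for $n\ge n_1$. If $Y^{(0)}$ is i.i.d. uniform, it holds for every $n$.*

*Proof.* We have $\sum_j\|g_j-g_{j-1}\|_1\le\sum_j(\delta_{j-1}+\delta_j)=3\delta_0$, so the limit exists. Realize all the outputs with the same $x$. By stationarity, $Y_t^{(j)}\to y_t=f(T^tx)$ in $L^1$ for each $t$.

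Total variation distance is lower semicontinuous under weak convergence. Hence, for $n_j\le n<n_{j+1}$,
$$d_{TV}\big((y_t)_{1\le t\le mn},(Y^{(j)}_t)_{1\le t\le mn}\big)\le\sum_{i>j}\eta_i\le\frac\varepsilon2e^{-n}. \tag{4}$$
For $j\ge1$, Lemma 3.5 and Step 2 bound the distance between the multiset of $Y^{(j)}$ and the uniform multiset by $\varepsilon a_n/(2\sqrt n)$. For $j=0$ this distance is zero if $Y^{(0)}$ is i.i.d. uniform. Adding (4) gives the bound.

The bound tends to zero, so the empirical law of $y_1,\dots,y_{mn}$ converges in probability to the uniform law. Taking expectations and using stationarity shows that $f$ is uniform. ∎

*Proof of Theorem 3.1.* Start Algorithm 1 with $A_0=X$, independent uniform letters, $g_0=0$ and $\delta_0=1$. Lemma 3.7 gives (a). The last argument in its proof, applied to tuples, shows that $Z_1$ is uniform.

For (b), put $c_0=0$, and let $c_j$ be the last time in the stage-$j$ block containing $mn_j$. Then $mn_j\le c_j<N_j$ for $j\ge1$. Since $A_{j+1}\subset A_j$, the interval $(c_j,c_{j+1}]$ is a union of stage-$j$ blocks. These blocks, over all $j\ge0$, partition $\mathbb N$.

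Within each of them, independently, permute uniformly at random the tuples $Z_i$ that it contains entirely. Leave all other tuples in place. This defines a permutation $\sigma_0$ of the tuple indices. A tuple that moves within a stage-$j$ block has $i>n_j$, so
$$|\sigma_0(i)-i|\le L_j\le a_{n_j}\le a_i.$$
Let $W$ be the series $(y_t)_{t\ge1}$ rearranged in this way.

Let $W^{(j)}$ consist of the same rearrangement of $Y^{(j)}$ up to time $c_j$, followed by independent uniform letters. Define $\widetilde W^{(j)}$ likewise, with $c_{j+1}$ in place of $c_j$.

Shuffling the complete tuples of a word with a balanced law gives a uniform word, because the law of the result depends only on the law of the summary. Given $x$, the stage-$j$ blocks of $Y^{(j)}$ are independent. Hence $\widetilde W^{(j)}$ and $W^{(j)}$ have the same law.

Moreover, $\widetilde W^{(j)}$ and $W^{(j+1)}$ arise by the same randomized rule from $\phi_{j+1}(x)$ and the first $N_{j+1}$ letters of $Y^{(j)}$ and $Y^{(j+1)}$, respectively. Therefore
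$$d_{TV}(W^{(j)},W^{(j+1)})\le\eta_{j+1}.$$

The laws of $W^{(j)}$ thus converge in total variation. Each coordinate converges in probability to that of $W$, so the limit is the law of $W$. Given $x$ and $\sigma_0$, the sequence $W^{(j)}$ has an initial segment with a density, followed by independent uniform letters. Its law is therefore absolutely continuous with respect to the i.i.d. uniform law, and so is the law of $W$.

By the Hewitt–Savage zero–one law, $(Z_{\sigma_0(i)})$ and $(V_i)$ now give the same probability to every set invariant under finite permutations. Thorisson (1996) proved that if two laws agree on the invariant sets of a measurable action of a locally compact second countable group, then a random group element, defined on an extension, transforms the first into the second. Applied to the countable group of finite permutations, this gives a random finite permutation $\gamma$ such that $(Z_{\sigma_0(\gamma(i))})$ is i.i.d. uniform. Take $\sigma=\sigma_0\circ\gamma$. ∎

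### 3.4 Necessity of the Restrictions

**Theorem 3.8.** *Let $T$ be a system.*

*(i) If $T$ has finite entropy, no $f$ satisfies (b) with a bounded sequence $(a_i)$.*

*(ii) If $T$ has finite entropy, no single $f$ makes the distance in (a) tend to zero for every $m$.*

*(iii) If $T$ is a Lipschitz map of a compact subset of $\mathbb R^d$ and $f$ is Hölder continuous, the distance in (a) equals one for all large $n$.*

*Proof.* (i) Suppose that (b) holds with an integer bound $a$. Round all letters to $\mathcal A_k$, and let $H_n$ be the entropy of the first $m(2n+a)$ rounded observations. Let $E_n$ be the event that $|\sigma(i)-i|\le a$ for all $i>n$, so that $P(E_n)\to1$.

On $E_n$, the rounded tuples $Z_{\sigma(i)}$ with $n<i\le2n$ are determined by those observations and $n$ displacements. Hence
$$mnk\log2\le H_n+n\log(2a+1)+\log2+P(E_n^c)\,mnk\log2.$$
Dividing by $n$ and letting $n\to\infty$ gives $mk\log2\le2m\,h(T)+\log(2a+1)$, where $h(T)$ is the entropy of $T$. This fails for large $k$.

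(ii) As in Lemma 3.7, $(y_1,\dots,y_m)$ would be uniform for every $m$. Then $y$ would be an i.i.d. uniform factor of $T$, which has infinite entropy.

(iii) If $\beta$ is the Hölder exponent, the range of $x\mapsto(y_1,\dots,y_{mn})$ has Hausdorff dimension at most $d/\beta$. For $mn>d/\beta$, this range and its images under permutations of the coordinates are Lebesgue null. ∎

## 4 Tests for Randomness

### 4.1 Deterministic Alternatives

The graph $G_n(y)$ is a function of the multiset of pairs. Theorem 3.1 with $m=2$ and $a_n=n^{1/4}$ therefore answers our first question.

**Theorem 4.1.** *For every aperiodic system and every $\varepsilon\in(0,1)$, there is a measurable, uniformly distributed $f$ such that $y_t=f(T^tx)$ satisfies*
$$d_{TV}(G_n(y),G_n^0)\le\varepsilon n^{-1/4}\quad\text{for all }n.$$
*Every graph test of level $\alpha$ has power at most $\alpha+\varepsilon n^{-1/4}$ against this series, even if it is designed with knowledge of $T$ and $f$.*

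### 4.2 The Alternatives that Can Be Detected Robustly

For the second question, we start Algorithm 1 close to a given series. This requires a combinatorial lemma, proved by the alternating Euler trail argument of Kotzig (1968).

Regard a word $v$ as a walk in a multigraph on its alphabet, with loops allowed. Colour the undirected edge $\{v_i,v_{i+1}\}$ red for odd $i$ and blue for even $i$. In the unordered variant, both summaries of $v$ are determined by its coloured edges and its first and last letters.

**Lemma 4.2.** *Let $u$ and $v$ be words of lengths $b\ge2$ and $\ell$ over a finite alphabet, with $u_1=v_1$. Suppose that for each colour and each unordered pair of letters, $v$ has strictly more such edges than $u$. Then $u$ extends to a word of length $\ell$ with the same coloured edges and last letter as $v$.*

*Proof.* Remove the edges of $u$ from those of $v$. The remaining multigraph contains every pair of letters, so it is connected. At a letter $z$, its red half-edges outnumber its blue ones by
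$$(-1)^\ell1_{\{z=v_\ell\}}-(-1)^b1_{\{z=u_b\}}.$$
Add an auxiliary edge between $u_b$ and $v_\ell$. Give its half at $u_b$ the colour of the last edge of $u$, and its half at $v_\ell$ the colour opposite to the last edge of $v$. The colours now balance at every letter.

Pair the red and blue half-edges at each letter. This splits the edges into closed trails. Two trails through a common letter can be merged by exchanging partners there, so by connectedness we obtain a single closed trail. Deleting the auxiliary edge leaves an alternating trail from $u_b$ to $v_\ell$ that uses all remaining edges. Its first colour is opposite to the last colour of $u$. Append it to $u$. ∎

Let $T$ now be the shift on the path space of an admissible series $y$. It is ergodic and its measure has no atoms, so it is aperiodic. An *$\varepsilon$-coding* of $y$ is a series $y'_t=f(T^ty)$, with $f$ measurable, that has a continuous marginal and satisfies
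$$P(|y'_0-y_0|>\varepsilon)\le\varepsilon.$$
Every such coding is again admissible.

Fix $\alpha\in(0,1)$. The *$\Delta$-test* rejects when $\Delta(G_n(y))$ exceeds the $(1-\alpha)$-quantile of $\Delta(G_n^0)$. It is a distribution-free graph test of level $\alpha$.

**Theorem 4.3.** *Let $y$ be admissible.*

*(i) If $\kappa(y)>0$, there is $\varepsilon>0$ such that the power of the $\Delta$-test tends to one against each $\varepsilon$-coding of $y$, including $y$ itself.*

*(ii) If $\kappa(y)=0$, then for every $\varepsilon>0$ there is an $\varepsilon$-coding $y'$, with the same marginal as $y$, such that $d_{TV}(G_n(y'),G_n^0)\to0$. No sequence of graph tests of level $\alpha$ has limiting power above $\alpha$ against $y'$.*

*Proof.* (i) Choose an interval $B$ with nonzero discrepancy in the definition of $\kappa(y)$. For an $\varepsilon$-coding,
$$P\big(1_B(y'_0)\ne1_B(y_0)\big)\le\varepsilon+P\big(\operatorname{dist}(y_0,\partial B)\le\varepsilon\big).$$
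The right side tends to zero with $\varepsilon$. So $\kappa(y')>0$ for all $\varepsilon$-codings when $\varepsilon$ is small. By Theorem 2.1, the critical values tend to zero while $\liminf\Delta(G_n(y'))>0$.

(ii) We use the unordered variant. Let $h=F(y_0)$, fix $\delta\in(0,1/2)$, and choose $k$ with $2^{-k}\le\delta$. Let $g_0$ be $h$ rounded down to $\mathcal A_k$. Choose $A_0$ with blocks of length $M$ or $M+1$, where $M$ is large.

Consider a block of length $\ell$ along which $g_0$ reads $s_1,\dots,s_\ell$. Draw $v$ uniformly from $\mathcal A_k^\ell$, put $b=\lceil(1-\delta)\ell\rceil$, and let $u=(v_1,s_2,\dots,s_b)$. If Lemma 4.2 applies, let $w$ be an extension that it provides, chosen by a fixed rule. Otherwise let $w=v$. In both cases $w$ and $v$ have the same summaries. By Lemma 3.2, the law of $w+2^{-k}U$ is balanced. These laws form a scheme, with output $Y$.

We claim that Lemma 4.2 applies to the block containing time $0$ with probability tending to one as $M\to\infty$. Let $p_e>0$ be the probability that two independent uniform letters form the unordered pair $e$. Since $\kappa(y)=0$, this is also the probability that two consecutive values of $g_0$ form $e$.

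By the ergodic theorem for $T^2$ and $T^{-2}$, almost surely the number of occurrences of $e$ at either parity in a subinterval $J$ of $[-M-1,M+1]$ is $p_e|J|/2+o(M)$, uniformly in $J$. So in each colour, $u$ has $p_eb/2+o(M)$ edges equal to $e$. By the law of large numbers, $v$ has $p_e\ell/2+o_P(M)$ of them. Since $\ell-b\ge\delta M-1$, the claim follows.

When the lemma applies, $w$ differs from $s$ in a proportion at most $\delta+1/M$ of the block. Using (1), we get
$$E|Y_0-g_0|\le\delta+1/M+2^{-k}+o(1)\le3\delta$$
for large $M$. Run Algorithm 1 with $\delta_0=3\delta$. Lemma 3.7 gives a uniformly distributed $f$ with $\|f-h\|_1\le10\delta$ whose multiset of unordered pairs is asymptotically equal in total variation to that of an i.i.d. series.

Put $y'_t=F^{-1}(f(T^ty))$. This series has marginal $F$. The quantile function is strictly increasing because $F$ is continuous, so applying it does not change the graph. It is also continuous almost everywhere, and $F^{-1}(h)=y_0$ almost surely. Hence $y'_0\to y_0$ in probability as $\delta\to0$, and $y'$ is an $\varepsilon$-coding for small $\delta$. ∎

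Part (ii) concerns codings of $y$. It does not assert that $y$ itself is undetectable.

## 5 Applications

### 5.1 Dependent Series

**Example 5.1.** Theorem 4.1 applies to every irrational rotation. The resulting series has zero entropy, so each observation is almost surely a function of the earlier ones. Nevertheless, its interval graph is asymptotically indistinguishable from $G_n^0$.

**Example 5.2.** Every admissible series with $y_{t+1}=S(y_t)$ has $\kappa(y)>0$, because an independent pair almost surely avoids the graph of $S$ and its reflection. Thus the $\Delta$-test detects the logistic map $S(u)=4u(1-u)$ under its arcsine law. Theorem 4.1, applied to the shift on two-sided orbits, also gives a measurable function of the present and past logistic states against which no graph test has limiting power above its level.

**Example 5.3.** The stationary Gaussian series $y_t=0.99\,y_{t-2}+e_t$ has $\kappa(y)=0$. So does $y_{t+1}=y_t+e_t \pmod 1$, with a uniform marginal and independent $e_t$ uniform on $[0,1/2]$. In the second case consecutive observations are dependent, but their symmetrized density is constant. Both series are admissible and fall under Theorem 4.3(ii).

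### 5.2 Limit Theorems in Deterministic Systems

Total variation distance does not increase under measurable maps. Theorem 3.1(a) therefore transfers every distributional limit theorem for symmetric statistics of an i.i.d. sample, including extremes, U-statistics and empirical processes. For sums, the construction gives more.

**Theorem 5.4.** *Let $T$ be an aperiodic system, $\lambda$ any law on $\mathbb R^d$, and $(a_n)$ as in Theorem 3.1. Let $S_n^0$ be the random walk with step law $\lambda$. There is a measurable $\varphi:X\to\mathbb R^d$ with law $\lambda$ whose sums $S_n=\sum_{t=1}^n\varphi\circ T^t$ satisfy the following.*

*(i) $d_{TV}(S_n,S_n^0)\le a_n/\sqrt n$ for all $n$.*

*(ii) If $\lambda$ has bounded support, the two processes can be coupled so that $|S_n-S_n^0|=O(a_n)$ almost surely.*

*(iii) If $\lambda$ has finite support in $\mathbb Z^d$, not contained in a coset of a proper subgroup, then*
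$$\sup_z|P(S_n=z)-P(S_n^0=z)|=o(n^{-d/2}).$$

*Proof.* Take the function $f$ constructed for $m=1$, and compose it with a Borel map that sends the uniform law to $\lambda$. Theorem 3.1(a) gives (i).

For (ii), build $S_n^0$ from the rearranged sequence in Theorem 3.1(b). For large $n$, at most $a_n+1$ indices $i\le n$ have $\sigma(i)>n$. The two sums therefore differ in $O(a_n)$ bounded terms.

For (iii), let $n_j\le n<n_{j+1}$. By (4), replacing $y$ by $Y^{(j)}$ changes each probability by at most $e^{-n}$. Given $x$ and the letters in the incomplete blocks, the sum is then distributed as $b+S^0_{n-s}$, where $s\le2L_j\le2n^{1/4}$ and $|b|=O(n^{1/4})$. The classical local limit theorem states that
$$n^{d/2}P(S_n^0=z)=\Gamma\big((z-nES_1^0)/\sqrt n\big)+o(1)$$
uniformly in $z$, where $\Gamma$ is the centred Gaussian density with the covariance of $\lambda$. Changing $n$ and $z$ by $O(n^{1/4})$ changes the right side by $o(1)$, uniformly in $z$. This proves (iii). ∎

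For example, every aperiodic system contains a set of measure $1/2$ whose visit counts satisfy the de Moivre–Laplace local limit theorem. The same counts can be coupled to stay within $O(\log\log n)$ of the number of heads in $n$ fair coin tosses.

## 6 Conclusion

Every invertible aperiodic system has a measurable observable that imitates a random sample up to a slowly growing rearrangement of time. No test based on the unlabelled interval graph can therefore separate all deterministic series from random ones. Among admissible series, those that remain detectable under small stationary perturbations are exactly those with $\kappa(y)>0$, and a single graph test detects them all. Robust detection of other dependence requires more information, such as the time labels or pairs at other lags.

Our results concern one graph built from disjoint pairs, and do not cover the joint law of the graphs built from two shifted pairings. We also leave open whether the observable in Theorem 3.1(a) can be continuous for an irrational rotation. Theorem 3.8 shows that it cannot be Hölder continuous.
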